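# A Short Proof that Formwork Pairing is Strongly NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benoist proved that minimizing the number of formwork junctions on a construction site is NP-hard in the strong sense, and that so are the multiflow and ordering problems it contains. His proofs rest on the strong NP-hardness of 3-PARTITION. We bypass that theorem and reduce directly from 3-DIMENSIONAL MATCHING. When the number of formwork families is part of the input, the reductions take a few lines and use no numerical encoding. The sharper statement, that pairing remains strongly NP-hard with one family and two days, needs only four-digit weights and one count of edges.

**Keywords.** Pairing, Strong NP-hardness, 3-Dimensional Matching, Fixed-Charge Flow

## 1. Introduction

A concrete wall is cast between reusable panels, called formworks, which are joined end to end. Each junction takes time, but a chain of formworks can be carried in one piece to a later wall. The FORMWORK PAIRING PROBLEM (FPP) asks how to route and order the formworks so that few junctions have to be made. Benoist [1] introduced it and showed that three problems are NP-hard in the strong sense:

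- the FPP itself, even with one formwork family and two days;
- its multiflow aspect, where order is ignored, under the same restrictions;
- its ordering aspect, COMPATIBILITY, where the number of families is part of the input.

The proofs in [1] start from 3-PARTITION, as does the later proof of Angulo and Van Vyve for fixed-charge transportation [3, Proposition 2]. Since 3-PARTITION is essentially a special case of the flow problem, the work lies in the theorem being quoted. Its textbook proof goes from 3-DIMENSIONAL MATCHING (3DM) through 4-PARTITION [7, Theorems 4.3 and 4.4]. The recent shortcut of Dhar et al. [6, Appendix A] avoids 4-PARTITION, but still creates a number for each occurrence of each element. For COMPATIBILITY, [1] then adds a system of separator symbols that forces the order of the blocks.

We prove all three statements directly from 3DM, with one idea: *the triples are the supply, one copy of each element is requested, and the rest is discarded.* The NP-completeness of 3DM, a problem without numbers, is the only result quoted. For the general FPP and for COMPATIBILITY, the numerical encoding and the separators disappear altogether. For the one-family case, our reduction is slightly longer than the last step of Benoist's proof, but it also replaces the whole hardness proof of 3-PARTITION.

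The one-family reduction has close antecedents. Its graph is the one that Chen, Li and Liang [5, Theorem 7] use, with random weights, to prove inapproximability. Bounded 3DM had earlier been used for the same purpose in [4], where the problem is called minimum common integer partition. Storing indices in separate digits is a device of Garey and Johnson [7]. What we add to that graph is an explicit choice of small weights for which a short count decides the exact problem. We have not seen the reductions of Sections 3.2 and 4.2 applied to these problems, but we have not consulted the report [2], which studies them further.

Section 2 recalls the model. Section 3 treats the FPP and its multiflow aspect, and Section 4 the ordering aspect.

## 2. The FORMWORK PAIRING PROBLEM

### 2.1. Data and Cost Function

There are $N$ walls, $T$ days and $K$ formwork families. Each wall $w$ is built on a given day and needs $a_w[k]$ formworks of family $k$, and at least one formwork in all. The stock holds $A[k]$ formworks of family $k$, the largest number needed on any one day. We write $|A|=\sum_k A[k]$.

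A solution gives each wall a sequence of formworks from the stock, with the required number from each family, and uses no formwork twice on the same day. Two neighbors in a sequence cost one *junction*, unless both were last used on the same wall, as neighbors in the same order. The FPP minimizes the number of junctions.

A *link* is a pair of walls $(u,v)$ such that some formwork is used on $u$ and next on $v$. The multiflow relaxation $R$(FPP) ignores the order within each wall and minimizes the number of links.

### 2.2. Two-day Sites

The two objectives agree, up to a constant, on all the sites we shall build. The argument is the one used for a single family in [1, Section 3.1].

**Proposition 1.** *Suppose that $T=2$ and that the whole stock is used on day 1. If $L$ is the minimum number of links, then the minimum number of junctions is $|A|-N+L$.*

**Proof.** Let $N_1$ and $N_2$ be the numbers of walls on the two days. Day 1 always costs $|A|-N_1$ junctions. A wall of day 2 supplied by $\ell$ different walls has at least $\ell-1$ pairs of neighbors of different origins. Hence day 2 costs at least $L-N_2$.

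To attain this bound, take a routing with $L$ links and make one chain from the formworks of each link. These chains are disjoint. On each wall, place its chains end to end, followed on day 1 by the formworks that are not reused. ■

## 3. NP-hardness

### 3.1. Source Problem

The following problem is NP-complete [8], [7, Theorem 3.2].

NAME: 3-DIMENSIONAL MATCHING (3DM)

INSTANCE: A set $S=\{x_1,\dots,x_q,\,y_1,\dots,y_q,\,z_1,\dots,z_q\}$ and a collection $F$ of $m$ triples of the form $\{x_i,y_j,z_k\}$.

QUESTION: Is there a *matching*, that is, a set of $q$ triples of $F$ that partition $S$?

Since $|S|=3q$, any cover of $S$ by at most $q$ triples is a matching. We assume that every element lies in some triple and that $m>q$, as otherwise the answer is immediate.

Each reduction below runs in polynomial time and produces numbers bounded by a polynomial in $m$ and $q$. It therefore proves NP-hardness in the strong sense.

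### 3.2. General Case

**Proposition 2.** *With $K$ part of the input, the FPP and $R$(FPP) are NP-hard in the strong sense, even with two days, a single wall on day 2, and all $a_w[k]\in\{0,1\}$.*

**Proof.** Take the elements of $S$ as families. On day 1, build one wall per triple, using one formwork from each of its three families. On day 2, build a single wall using one formwork from every family.

A set of walls of day 1 can supply this last wall if and only if their triples cover $S$. Hence $L\le q$ if and only if there is a matching. The whole stock is used on day 1, so Proposition 1 carries the result over to junctions. ■

### 3.3. One-family Case

With one family, elements have to be told apart by quantities. The relevant problem is the following.

NAME: BIPARTITE MINIMUM EDGE-COST FLOW

INSTANCE: A bipartite graph with positive integer supplies on its left vertices and positive integer demands on its right vertices, and an integer $B$.

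QUESTION: Is there a nonnegative integer flow from left to right that meets every supply and demand exactly and has at most $B$ *active* edges (edges with positive flow)?

**Proposition 3.** *BIPARTITE MINIMUM EDGE-COST FLOW is NP-complete in the strong sense, even on complete bipartite graphs with equal total supply and demand.*

**Proof.** The flow is a certificate, so the problem is in NP. Give each element of $S$ a four-digit weight $f$ in base $r=3q+1$, and each set of elements the sum of their weights:

| | $r^3$ | $r^2$ | $r$ | $1$ |
|---|---|---|---|---|
| $f(x_i)$ | 1 | $i$ | 0 | 0 |
| $f(y_j)$ | 1 | 0 | $j$ | 0 |
| $f(z_k)$ | 1 | 0 | 0 | $k$ |
| $f(\{x_i,y_j,z_k\})$ | 3 | $i$ | $j$ | $k$ |

Adding the weights of up to three elements produces no carry. So for every $\tau\in F$:

(a) A set of at most two elements weighs less than $\tau$, as the leading digit shows.

(b) A set of three elements of weight $f(\tau)$ is $\tau$ itself. Indeed the last three digits are nonzero, so the set contains an $x$, a $y$ and a $z$, and these digits are their indices.

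Put each triple $\tau$ on the left, with supply $f(\tau)$. Put each element $e$ on the right, with demand $f(e)$. Add one more right vertex, the *dump*, with demand
$$\sum_{\tau\in F}f(\tau)-\sum_{e\in S}f(e).$$
This is positive because $F$ covers $S$ and $m>q$. Join every left vertex to every right vertex and set $B=m+2q$. All numbers are below $4mr^3$. We claim that a matching exists if and only if the required flow does.

⇒: Each triple of the matching serves its own three elements, and every other triple sends its supply to the dump. This activates $3q+(m-q)=B$ edges.

⇐: Call a triple *kept* if it sends nothing to the dump. Let $h$ be the number of kept triples and $\ell$ the number of active edges entering $S$. Every element needs at least one such edge, and by (a) every kept triple needs at least three. The total number of active edges is $\ell+m-h\le B$. Thus
$$\max(3q,\,3h)\;\le\;\ell\;\le\;2q+h,$$
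which forces $h=q$ and $\ell=3q$.

So every element receives its whole demand from a single triple, and every kept triple serves exactly three elements. By (b), these are its own elements. The $q$ kept triples are therefore disjoint and form a matching. ■

**Proposition 4.** *The FPP and $R$(FPP) are NP-hard in the strong sense even when $K=1$ and $T=2$.*

**Proof.** In the instance above, make each left vertex a wall of day 1 and each right vertex a wall of day 2. Its supply or demand is its number of formworks. Both days use the whole stock, so routings of the formworks correspond to integer flows, and links to active edges. Hence the flow instance is positive if and only if $L\le B$. By Proposition 1, this holds if and only if $|A|-N+B$ junctions suffice. ■

The number of right vertices is unbounded here, as it is in the reduction of [1]. This is necessary unless P = NP. For a fixed number of right vertices, dynamic programming over the left vertices, with the remaining demands as state, takes pseudo-polynomial time.

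## 4. Ordering Problem

### 4.1. Definition

Formworks arrive at a wall in groups and leave it in other groups. The question is whether some arrangement of the wall keeps every group consecutive. Families are viewed as symbols, and the *count vector* of a string records how often each symbol occurs in it.

NAME: COMPATIBILITY

INSTANCE: An alphabet of $K$ symbols and two lists $C$ and $C'$ of vectors in $\mathbf N^K$.

QUESTION: Is there a string that can be cut into consecutive pieces whose count vectors are those of $C$ in some order, and also into consecutive pieces whose count vectors are those of $C'$ in some order?

### 4.2. Complexity

**Proposition 5.** *With the alphabet part of the input, COMPATIBILITY is NP-hard in the strong sense, even when $C'$ has two vectors and each vector of $C$ is a 0/1 vector with three ones.*

**Proof.** Take $S$ as the alphabet and let $C$ list the incidence vectors of the triples. With $\mathbf 1$ the all-ones vector, let
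$$C'=\Big(\mathbf 1,\ \sum_{v\in C}v-\mathbf 1\Big).$$
The second vector is nonnegative because $F$ covers $S$.

⇒: Given a matching, write out its triples, followed by the other triples. Cutting after every third symbol gives $C$, and cutting once after symbol $3q$ gives $C'$.

⇐: Given a suitable string, reverse it if necessary so that the piece with count vector $\mathbf 1$ comes first. This piece has length $3q$ and all the pieces for $C$ have length 3, so it consists of exactly $q$ of them. These $q$ triples contain every element once and form a matching. ■

The appendix shows that COMPATIBILITY belongs to NP, so it is NP-complete in the strong sense.

## 5. Conclusion

The hardness results of [1] do not need 3-PARTITION. Supplying a single wall from few others is already a covering problem, and ordering a wall that leaves in two groups is already an exact covering problem. Numerical encoding is needed only in the one-family case, where one weight per element suffices.

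## Appendix: Membership of COMPATIBILITY in NP

When entries are written in binary, the string may be exponentially long and cannot serve as a certificate.

**Proposition 6.** *COMPATIBILITY belongs to NP.*

**Proof.** The certificate is an ordering of each list. Compute the partial sums of both ordered lists, including the zero vector. Accept if the two totals are equal and all these partial sums are pairwise comparable in the coordinatewise order. This takes polynomial time.

If a suitable string exists, order the lists as their pieces appear in it. The partial sums are then count vectors of prefixes of that string, so the test succeeds.

Conversely, if the test succeeds, sort the partial sums into one increasing chain. Build a string by appending, for each step of the chain, the symbols counted by the difference. Every partial sum is then the count vector of a prefix, and the common total is that of the whole string. Cutting at the prefixes belonging to $C$, or at those belonging to $C'$, gives the two required decompositions. ■
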